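\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\err}{err}
\newcommand{\Real}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ee}{\mathrm e}
\newcommand{\eps}{\varepsilon}

\title{Annealed Reliability-Weighted DPO:\\
Sharp Flip Recovery without a Consistent Initial Fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reliability-weighted Direct Preference Optimization (RW-DPO) corrects flipped preference labels by alternating a weight update with a refit. Its existing guarantee, for a linear index of fixed dimension, assumes that the initial fit is already consistent, and the error bound increases with every pass. We restart the weights on each pass and lower the cut on a schedule that depends only on the ratio of the sample size $n$ to the dimension $p$. The iteration then converges from the plain DPO fit, even when feature-dependent flips bias that fit. For regular designs, including all isotropic log-concave ones, and for every signal strength $\kappa\ge1$, it estimates the direction at rate $p/n+(p/(n\kappa^2))^{1/3}$ and the weights at rate $p/n+1/\kappa$. Both rates are minimax. For $\log n\ll\kappa\ll n/p$ we determine the limits of flip recovery exactly and attain them. The optimal share of wrong flags is asymptotically $2f_0H(\bar\rho)/\kappa$, where $f_0$ is the density of the index at zero and $H(\bar\rho)$ is the entropy of the largest flip probability. Exact recovery begins at margin $\log(n/\kappa)$, and its probability in the critical window follows a Gumbel law.
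\end{abstract}

\section{Introduction}

Direct Preference Optimization \citep{rafailov} fits a policy to pairwise comparisons, some of which are recorded the wrong way round. The RW-DPO method of \citet{luo} attaches a weight to each comparison. It lowers the weight when the current fit contradicts the label by more than a \emph{cut}, and then refits.

The main result of that paper (its Theorems 2 and 3 and Corollary 1) concerns a linear index of fixed dimension with signal strength $\log n\ll\kappa\le n$. If the initial direction has error $\delta_0$, the error after $k$ passes is
\begin{equation}\label{eq:old}
O\big(r\log^k(1/r)\big),\qquad r=\delta_0+\frac{\log n}{\kappa}+\frac{\log n}{\sqrt n},
\end{equation}
and the weight error is $O(r\log^{k-1}(1/r))$. The bound is never smaller than $\delta_0$. It therefore gives no consistency when the flips bias DPO, the case in which a correction is most needed. It also leaves open how many flips can be recovered, and from which margin onwards.

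We answer these questions for an annealed form of the algorithm. The results are:
\begin{enumerate}[leftmargin=*,nosep]
\item \textbf{Convergence from the DPO fit} (Theorem~\ref{thm:joint}). The error bounds decrease along the passes and end at the minimax rates for the direction and the weights. The dimension may grow, $\kappa\ge1$ is arbitrary, nothing is tuned, and every refit is convex.
\item \textbf{Sharp flip recovery} (Theorem~\ref{thm:recovery}). The resulting flags attain the optimal leading constant of the weight error and the optimal limiting probability of exact recovery above a margin.
\item \textbf{Matching information limits} (Theorem~\ref{thm:info}), valid for each design in our class.
\item \textbf{A sharper bound for the original iteration} (Proposition~\ref{prop:orig}), under the original assumptions.
\end{enumerate}
The first two results restrict the flips, which is unavoidable without a consistent start (Remark~\ref{rem:flips}). They also require the design to be regular in every direction.

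\section{Related work}

\begin{table}[t]
\centering\small
\caption{Guarantees for RW-DPO in the linear-index model, with $r$ as in \eqref{eq:old}.}
\label{tab:compare}
\begin{tabular}{@{}lll@{}}
\toprule
 & \citet{luo} & Theorems~\ref{thm:info}--\ref{thm:recovery}\\
\midrule
Initial fit & assumed consistent & plain DPO\\
Flips & arbitrary, given that fit & a weighted minority in each central slab\\
Design & bounded, $p$ fixed & regular planar marginals, $p\le cn$\\
Signal & $\log n\ll\kappa\le n$ & $\kappa\ge1$\\
Direction error & $r\log^k(1/r)$ & $p/n+(p/(n\kappa^2))^{1/3}$, minimax\\
Weight error & $r\log^{k-1}(1/r)$ & $p/n+1/\kappa$, minimax, exact constant$^{\rm a}$\\
Margin for recovery & at least $(1+\epsilon)\log n$ & $\log(n/\kappa)$, exact limit law$^{\rm a}$\\
\bottomrule
\end{tabular}

\smallskip
{\footnotesize $^{\rm a}$For $\log n\ll\kappa\ll n/p$ and flip probabilities at most $\bar\rho<\frac12$.}
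\end{table}

\paragraph{Label correction.} The reliability model, the penalty and the alternating update are those of \citet{luo}. Table~\ref{tab:compare} compares the guarantees. Lowering a correction threshold gradually was proposed by \citet{plc}, whose analysis is at the population level and assumes a level-set consistency property of the model class. We know of no earlier sharp constant or sharp threshold for recovering the flips in this model.

\paragraph{Halfspaces with noise.} Restricting attention to a slab around the current hyperplane goes back to \citet{bbz} and \citet{abl}. The closest algorithmic result is that of \citet{zhangli}, who learn halfspaces efficiently under Massart and geometric Tsybakov noise. The drift term in our Lemma~\ref{lem:pass} is their proximity function, up to normalization. Their method draws fresh samples, sets its schedule from the noise parameters, and has logarithmic factors in its bounds. Ours reuses one sample and needs neither the parameters nor the logarithms. They track the dependence on the noise level, which we treat as fixed.

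\paragraph{Binary choice and logistic regression.} The form of our direction rate appears in \citet{mbr}, as a lower bound for Manski's binary choice model. There the maximum score estimator, which is hard to compute, attains it up to a logarithm. A non-adaptive grid search removes the logarithm at constant signal. For clean labels and Gaussian features the rate is $p/n+(p/(n\kappa))^{1/2}$ up to logarithms \citep{hsu}. These papers do not address which labels are flipped.

\paragraph{Proof techniques.} We read a pass as a mirror descent step, as \citet{kunstner} do for the EM algorithm. Lemma~\ref{lem:fluct} plays the role of the uniform gradient approximations used in one-bit sensing \citep{matsumoto}.

\section{A contamination model with feature-dependent reliability}

The triples $(\phi_i,\widetilde Y_i,w_i^*)\in\Real^p\times\{\pm1\}\times\{0,1\}$, $i\le n$, are i.i.d., and $p\ge2$. The true parameter is $\theta^*=\kappa\vartheta$ with $\|\vartheta\|=1$ and $\kappa\ge1$. Put $v_i=\phi_i^\top\vartheta$, $d_i^*=\kappa v_i$ and $\sigma(x)=1/(1+\ee^{-x})$. Given $\phi$, the clean label and the true weight are independent, with
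\[
\E[\widetilde Y\mid\phi]=g(v):=\tanh(\kappa v/2),\qquad \Prob(w^*=0\mid\phi)=\rho(\phi).
\]
We observe $\phi_i$ and $Y_i=(2w_i^*-1)\widetilde Y_i$. The function $\rho$ is unknown. Weights are scored by $\err(w)=n^{-1}\sum_i|w_i-w_i^*|$.

\begin{assumption}[Design]\label{ass:design}
There is $L\ge1$ such that, for all orthonormal $u,e$, the pair $(\phi^\top u,\phi^\top e)$ has a density $f$ with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item $f(s,t)\le L\exp\{-(|s|+|t|)/L\}$.
\item $f\ge1/L$ on $[-1/L,1/L]^2$.
\item $\int f(s,t)\,dt$ and $\int tf(s,t)\,dt$ are $L$-Lipschitz in $s\in[-1/L,1/L]$.
\end{enumerate}
\end{assumption}

Conditions like (i) and (ii) are customary for halfspaces \citep{dktz,zhangli}. Every isotropic log-concave law satisfies all three with an absolute $L$ (Lemma~\ref{lem:lc}). We write $f_0$ for the density of $v$ at zero.

\begin{assumption}[Reliable majority in slabs]\label{ass:flips}
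There is $\gamma>0$ such that, for every unit $u$ and $h\in(0,\infty]$,
\[
\E\big[\{1-2\rho(\phi)\}\,vg(v)\one\{|\phi^\top u|\le h\}\big]\ge\gamma\,\E\big[vg(v)\one\{|\phi^\top u|\le h\}\big].
\]
\end{assumption}

This holds with $\gamma=1-2\bar\rho$ whenever $\rho(\cdot)\le\bar\rho<\frac12$. In general it constrains only averages of $\rho$.

\section{Algorithm}

\subsection{The $w$-step}

For $\theta\ne0$ let $\xi_i=Y_i\phi_i^\top\theta$, let $\hat s(\theta)=1.4826\,\mathrm{med}_i|\xi_i-\mathrm{med}_j\xi_j|$, and put $z_i=\xi_i/\hat s(\theta)$. Fix a cut $c_0>0$ and a saturation weight $w_{\rm sat}\in(0,1)$, and set
\[
\lambda=\ee^{c_0}-1,\qquad \varpi(w)=\lambda\Big(1-\frac{\log w}{\log w_{\rm sat}}\Big)_+,\qquad \varphi=\frac{\varpi}{1+\varpi}.
\]
The update of \citet[Lemma 2]{luo} returns $1$ if $z_i\ge0$. Otherwise it is
\begin{equation}\label{eq:update}
w_i\mapsto\min\Big\{1,\frac{1+t_i}{2t_i}\varphi(w_i)\Big\},\qquad t_i=\tanh(|z_i|/2).
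\end{equation}

\begin{lemma}[Restarted weight step]\label{lem:w}
If $w_{\rm sat}=\frac12$ and $c_0\le\frac14$, the update iterated from $w_i=1$ ends at $\one\{z_i\ge-c_0\}$.
\end{lemma}

We restart from $w_i=1$ on every pass. When weights are carried over, a reversed label stays reversed for as long as the fit contradicts it, however slightly. Restarting restores the reported labels throughout a slab around the current boundary, and those labels move the fit towards $\vartheta$.

\subsection{The $\theta$-step and the full procedure}

For binary weights the RW-DPO likelihood is the DPO likelihood of the corrected labels $Y_i'=(2w_i-1)Y_i$. The $\theta$-step therefore returns any minimizer $\hat\theta(w)$ of the convex function
\[
\mathcal L_n(\theta;w)=\frac1n\sum_i\log\big(1+\exp(-Y_i'\phi_i^\top\theta)\big)\qquad\text{over }\|\theta\|\le n.
\]

\begin{algorithm}[h]
\caption{Annealed RW-DPO}\label{alg}
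\begin{algorithmic}[1]
\Require data $(\phi_i,Y_i)_{i\le n}$ and a budget $q\ge p$ (default $q=p$)
\State $\eps\gets q/n$, \ $K\gets\lfloor\eps^{-1/2}/\log(1/\eps)\rfloor$
\State $\theta^{(0)}\gets\hat\theta(\one)$ \Comment{plain DPO}
\For{$k=1,\dots,K$}
\State $c_k\gets(K+1-k)^2\eps$
\State $w_i^{(k)}\gets\one\{z_i(\theta^{(k-1)})\ge-c_k\}$ for all $i$ \Comment{Lemma~\ref{lem:w}}
\State $\theta^{(k)}\gets\hat\theta(w^{(k)})$
\EndFor
\State \Return $\theta^{(K)}$ and $w^{(K)}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical analysis}

We first state what no method can exceed, and then show that Algorithm~\ref{alg} reaches it. Lemmas are in Appendix~\ref{app:lemmas} and proofs in Appendix~\ref{app:proofs}. Define $r_n$ by $r_ng(r_n)^2=\eps$. Since $g(r)\asymp\min\{1,\kappa r\}$,
\[
r_n\asymp\frac qn+\Big(\frac{q}{n\kappa^2}\Big)^{1/3}.
\]
Let $H(\rho)=-\rho\log\rho-(1-\rho)\log(1-\rho)$. For fixed $x\in\Real$ put
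\[
t_n=\log(2f_0n/\kappa)+x,\qquad \mathcal D_n=\{i:|d_i^*|\ge t_n\}.
\]
In limits, $L$ and $\bar\rho$ are fixed. The dimension, the signal, the design and $\rho(\cdot)$ may vary with $n$.

\subsection{Information limits for estimation and recovery}

\begin{theorem}[Information limits]\label{thm:info}
Fix a design satisfying Assumption~\ref{ass:design}, let $\bar\rho\in(0,\frac12)$, and take $q=p$. Let $\hat\theta\ne0$ and $\hat w\in\{0,1\}^n$ be any estimators.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There are $c,C>0$, depending only on $L$ and $\bar\rho$, such that for $n\ge Cp$ and every $\kappa\ge1$,
\[
\sup\Prob\{\angle(\hat\theta,\vartheta)\ge cr_n\}\ge\tfrac12,\qquad
\sup\Prob\{\err(\hat w)\ge c(p/n+1/\kappa)\}\ge c.
\]
The suprema are over $\vartheta$ and $\rho(\cdot)\le\bar\rho$.
\end{enumerate}
In (b) and (c) let $\rho(\cdot)\equiv\bar\rho$ and $\kappa=o(n)$, and allow $\hat w$ to use $\theta^*$.
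\begin{enumerate}[label=(\alph*),leftmargin=*,start=2]
\item If $\kappa\to\infty$, then $\kappa\err(\hat w)\ge2f_0H(\bar\rho)-o_P(1)$.
\item If $\kappa/\log n\to\infty$, then $\limsup\Prob(\hat w_i=w_i^*\text{ for all }i\in\mathcal D_n)\le\exp(-\ee^{-x})$.
\end{enumerate}
\end{theorem}

\subsection{Optimality of the feasible estimator}

\begin{theorem}[Joint estimation, non-asymptotic]\label{thm:joint}
Let Assumptions~\ref{ass:design} and~\ref{ass:flips} hold and fix $\nu\ge1$. There is $C=C(L,\gamma,\nu)$ with the following property. If $n\ge Cq$, then with probability at least $1-\ee^{-\nu q}$ all iterates of Algorithm~\ref{alg} are well defined and, for every $1\le k\le K$,
\[
\angle(\theta^{(k)},\vartheta)\le C\Big\{\Big(1-\frac kK\Big)^2+r_n\Big\},\qquad
\err(w^{(k)})\le C\Big\{\Big(1-\frac kK\Big)^2+\frac qn+\frac1\kappa\Big\}.
\]
This remains true if an adversary who sees all the data changes up to $q$ reported labels.
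\end{theorem}

At $k=K$ and $q=p$ both bounds match Theorem~\ref{thm:info}(a), although the algorithm uses none of $\kappa$, $\gamma$ and $L$. For example, let $p$ be fixed and $\kappa=n$. Both errors are then $O_P(1/n)$, whereas \eqref{eq:old} exceeds $n^{-1/2}$ even for a perfect initial fit.

For the sharp results we add a final flagging step. Split the sample into halves and run Algorithm~\ref{alg} with $q=p$ on each. Let $\hat u_{(i)}$ be the final unit direction from the half that does not contain $i$. For a constant $T\ge0$ put
\[
\hat w_i=\one\{Y_i\phi_i^\top\hat u_{(i)}\ge-T/\kappa\}.
\]

\begin{theorem}[Sharp recovery]\label{thm:recovery}
Let Assumption~\ref{ass:design} hold, let $\rho(\cdot)\le\bar\rho$ with $\bar\rho\in(0,\frac12)$, and suppose $\kappa\to\infty$ and $\kappa p/n\to0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{(weight error)} $\kappa\err(\hat w)\le2f_0\{\bar\rho T+\log(1+\ee^{-T})\}+o_P(1)$. For $T=\log\{(1-\bar\rho)/\bar\rho\}$ the right side is $2f_0H(\bar\rho)+o_P(1)$.
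\item \emph{(exact recovery)} If also $\kappa/\log n\to\infty$, then for every fixed $T\ge0$,
\[
\Prob(\hat w_i=w_i^*\text{ for all }i\in\mathcal D_n)\to\exp(-\ee^{-x}).
\]
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:info}(b) and (c), knowing $\theta^*$ would improve neither guarantee. For $\kappa=n^\alpha$ the threshold is $(1-\alpha)\log n+O(1)$, below the margin $(1+\epsilon)\log n$ of \citet{luo}. The choice $T=0$ needs no knowledge of the model. It is optimal in (b) and gives the constant $2f_0\log2$ in (a), while the optimal constant in (a) uses $\kappa$ and $\bar\rho$. If $\kappa p/n\to\infty$, Theorem~\ref{thm:info}(a) shows that even the order $1/\kappa$ is out of reach.

The last result keeps the design conditions, the arbitrary flips and the algorithm of \citet{luo}. In that algorithm the cut is fixed, weights are carried over, and \eqref{eq:update} is applied either once or to convergence. The refit minimizes $-n^{-1}\sum_i\log\{w_i\sigma(\xi_i)+(1-w_i)\sigma(-\xi_i)\}$ over a centred ball of radius at least $\kappa$.

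\begin{proposition}[The original iteration]\label{prop:orig}
Let $\phi$ have a density, with $\|\phi\|\le B$, $\Prob(|v|\le b)\le\bar fb$ for $b\le b_0$, and $\Prob\{\sign\phi^\top u\ne\sign v\}\ge c_*\angle(u,\vartheta)$ for all $u\ne0$. Let the flips be arbitrary, $n\ge2p+2$, $\lambda\le\frac12$ and $\zeta\in(0,1)$. Put $\delta_k=\angle(\theta^{(k)},\vartheta)$ and
\[
\eta_n=\lambda\log\frac1\lambda+\frac1\kappa+\frac{p\log n+\log(1/\zeta)}n.
\]
There is $C=C(B,\bar f,b_0,c_*)$ such that, with probability at least $1-\zeta$,
\[
\delta_k+\err(w^{(k)})\le C^k(\delta_0+\eta_n)
\]
for every $k\ge1$ at which the right side is at most one.
\end{proposition}

For fixed $p$ this removes the factor $\log^k(1/r)$ from \eqref{eq:old}, and it replaces $\log n/\kappa$ by $1/\kappa$ and $n^{-1/2}$ by $n^{-1}$.

\section{Conclusion}

With restarted weights and an annealed cut, RW-DPO repairs a biased DPO fit and is minimax for both the direction and the weights. When $\log n\ll\kappa\ll n/p$, its flags meet the limits that hold for a known parameter. We have not optimized the constants, including their dependence on $\gamma$ and the required ratio $n/p$. The results concern the linear-index model, and we report no experiments with the annealed schedule.

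\appendix
\section{The linear-index model: lemmas and remarks}\label{app:lemmas}

From here on, $c,C>0$ denote constants that depend only on $L$, $\gamma$, $\nu$ and, where relevant, $\bar\rho$. The ratio $\eps$ is below a small constant of this kind. We write $P_n$ for the empirical mean. On $(0,\infty)$,
\begin{equation}\label{eq:g}
g\text{ is nondecreasing},\qquad g(x)/x\text{ is nonincreasing},\qquad c\min\{x,1\}\le g(x)\le1.
\end{equation}
Hence $\eps\le r_n\le C\eps^{1/3}$ and $g(r_n)\ge c\eps^{1/3}$. Also $r_n\le C(\eps+1/\kappa)$, by the weighted arithmetic--geometric mean inequality.

For unit $u$ put
\[
\delta(u)=\|u-\vartheta\|,\qquad \mu(u)=\E[\sign(\phi^\top u)\phi],\qquad D(u)=\langle\mu(\vartheta)-\mu(u),\vartheta\rangle.
\]
The potential $D$ is a Bregman divergence of the norm $\theta\mapsto\E|\phi^\top\theta|$. Let $\psi_s(x)=\sign(x)\one\{|x|>s\}$. If $\Lambda\ge0$ has distribution function $\tanh(y/2)$, then
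\begin{equation}\label{eq:mix}
\tanh\{x/(2\tau)\}=\E_\Lambda\psi_{\tau\Lambda}(x)\qquad(\tau>0).
\end{equation}
Let $\bar\phi=(1,\phi)$ and $\mathcal A=\{(-s,u):s\in\Real,\|u\|=1\}$. For $a\in\mathcal A$ put $I_a=\one\{\bar\phi^\top a>0\}$. We abbreviate $I_u=I_{(0,u)}$, $a_*=(0,\vartheta)$ and $I_*=I_{a_*}$.

\begin{lemma}[Log-concave designs]\label{lem:lc}
Every isotropic log-concave law satisfies Assumption~\ref{ass:design} with an absolute constant $L$.
\end{lemma}

\begin{lemma}[Population bounds]\label{lem:pop}
Let Assumption~\ref{ass:design} hold. For unit $u,u'\in\Real^p$, unit $e,e'\in\Real^{p+1}$, $a\in\mathcal A$, intervals $J$ and $r,s\ge0$:
\begin{enumerate}[label=(\alph*),nosep]
\item $\E[\exp(|\bar\phi^\top e|/(2L))\one\{\phi^\top u\in J\}]\le C\min\{|J|,1\}$.
\item $\E[\exp(|\bar\phi^\top e|/(4L))\one\{|\bar\phi^\top a|\le r|\bar\phi^\top e'|\}]\le Cr$.
\item $\Prob(I_u\ne I_{u'})\asymp\|u-u'\|$ and $\langle\mu(u)-\mu(u'),u\rangle\asymp\|u-u'\|^2$. In particular, $D(u)\asymp\delta(u)^2$ and $\|u-u'\|\le C\|\mu(u)-\mu(u')\|$.
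\item $\|\E[\psi_s(\phi^\top u)\phi]-\mu(u)\|\le Cs^2$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Local fluctuations]\label{lem:fluct}
Let Assumption~\ref{ass:design} hold, let $(\phi_i,Z_i)$ be i.i.d.\ with $Z_i\in\{\pm1\}$, and let $x\ge p$ and $R\ge x/n$. With probability at least $1-\ee^{-x}$,
\[
\big\|P_n[Z'(I_a-I_*)\bar\phi]-\E[Z(I_a-I_*)\bar\phi]\big\|\le C\sqrt{Rx/n}
\]
for all $a\in\mathcal A$ with $\|a-a_*\|\le R$ and all $Z'\in\{\pm1\}^n$ that differ from $Z$ in at most $x$ places.
\end{lemma}

Put $\omega(R)=g(r_n)r_n^{1/4}R^{3/4}$. For $R\ge r_n$ we have $\eps\le\omega(R)\le R$. From now on, labels under $P_n$ are the observed ones, after the adversary's changes. Labels under $\E$ follow the model.

\begin{lemma}[The good event]\label{lem:event}
Under Assumptions~\ref{ass:design} and~\ref{ass:flips} there is an event $E_n$, of probability at least $1-\ee^{-\nu q}$, on which all $v_i\ne0$ and the following hold.
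\begin{enumerate}[label=(\alph*),nosep]
\item For $Z\in\{1,Y,1-2I_*\}$, $R\ge r_n$ and $\|a-a_*\|\le R$,
\[
\|(P_n-\E)[Z(I_a-I_*)\bar\phi]\|\le C\omega(R).
\]
The same holds if $I_a$ is defined with a weak inequality.
\item $c\le\hat s(u)\le C$ for every unit $u$.
\item $\theta^{(0)}\ne0$, and its direction $u_0$ satisfies $\|u_0+\vartheta\|\ge c$.
\item $P_n(\widetilde Y\ne\sign v)\le C(\eps+1/\kappa)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[One pass]\label{lem:pass}
There is a constant $h_0>0$ such that the following holds on $E_n$. Let $u$ be a unit vector, $0<h\le h_0$, $w_i=\one\{Y_i\phi_i^\top u\ge-h\}$ and $\theta^+=\hat\theta(w)$. Put $R=\delta(u)+h+r_n$ and $s_u=\sin\angle(u,\vartheta)$. Then $P_n(Y'\ne\sign v)\le CR$ and $\theta^+\ne0$. The direction $u^+$ of $\theta^+$ satisfies
\begin{align}
\|u^+-u\|&\le C\{hg(R)+\omega(R)\},\label{eq:step}\\
D(u^+)&\le D(u)-c\,h\,s_ug(s_u)+C\{h^2g(R)+R\omega(R)\}.\label{eq:descent}
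\end{align}
\end{lemma}

\begin{remark}[The condition on the flips]\label{rem:flips}
Let $v'=\phi^\top\vartheta'$ for a second direction $\vartheta'$. The regression function $\sign(v)\min\{|g(v)|,|g(v')|\}$ can be written both as $(1-2\rho)g(v)$ and as $(1-2\rho')g(v')$. Both mean flip rates are $O(\|\vartheta-\vartheta'\|+1/\kappa)$. So the direction is not identified under a fixed fraction of unrestricted flips.

Assumption~\ref{ass:flips} does not make DPO consistent. Take Gaussian features, a unit $e\perp\vartheta$ and $\rho(\phi)=\bar\rho\,\one\{v\,\phi^\top e>0\}$. By the score equation and rotational symmetry, the population DPO fit is parallel to $\E[Y\phi]$. The component of that vector along $e$ is $-\bar\rho\,\E|g(v)|\,\E|\phi^\top e|$, which is bounded away from zero.
\end{remark}

\section{Proofs}\label{app:proofs}

We use Bernstein's inequality in the following form. If $\E[\exp(|X|/(4L))\one\{X\ne0\}]\le m$, then $\E|X|^k\le k!(4L)^km$ for $k\ge1$. Hence, with probability at least $1-2\ee^{-y}$,
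\begin{equation}\label{eq:bern}
|(P_n-\E)X|\le C\big(\sqrt{my/n}+y/n\big)\quad\text{and}\quad|P_nX|\le C(m+y/n).
\end{equation}
We also fix a $\frac12$-net $\mathcal N$ of the unit sphere of $\Real^{p+1}$ with $|\mathcal N|\le5^{p+1}$. The maximum of a seminorm on the sphere is at most twice its maximum on $\mathcal N$.

\begin{proof}[Proof of Lemma~\ref{lem:w}]
The case $z_i\ge0$ is immediate. Otherwise let $\chi=(1+t_i)\varphi(1)/(2t_i)$. We have $\chi\ge1$ exactly when $t_i\le\lambda/(2+\lambda)=\tanh(c_0/2)$, and then $1$ is a fixed point. On $(\frac12,1]$,
\[
\frac{d\log\varphi}{d\log w}=\frac{\lambda/\log2}{\varpi(1+\varpi)}\ge\frac1{\ee^{c_0}\log2}>1,
\]
so $\varphi(w)\le w\varphi(1)$. If $\chi<1$, each update therefore multiplies the weight by at most $\chi$. Once the weight is at most $\frac12$, the next update returns $0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lc}]
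The planar marginal $f$ is isotropic and log-concave. So $f\le C$ everywhere and $f\ge c$ on the disc of radius $\frac19$, with absolute constants \citep[Theorem 5.14]{lv}. This gives (ii). If $f(x)\ge c/\ee$, the same bound holds on the convex hull of $x$ and the disc. Since $f$ integrates to one, $\|x\|$ is then bounded by an absolute constant. Log-concavity along rays gives (i).

For (iii) let $|s|,|s'|\le\frac1{18}$. Write $s'=(1-\alpha)s+\alpha s_0$ with $s_0=\pm\frac19$, $\alpha\in[0,1)$ and $\alpha\le18|s-s'|$. Then
\[
f(s',(1-\alpha)t)\ge f(s,t)^{1-\alpha}f(s_0,0)^\alpha\ge(c/C)^\alpha f(s,t).
\]
Let $\Phi(s)$ be the integral of $f(s,\cdot)$ against $1$, $t_+$ or $t_-$. The last display gives $\Phi(s')\ge(1-\alpha)^2(c/C)^\alpha\Phi(s)$. As $\Phi$ is bounded and $s,s'$ can be exchanged, $\Phi$ is Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pop}]
(a) In a suitable plane containing $u$ we have $|\bar\phi^\top e|\le1+|s|+|t|$. Integrate the bound in (i).

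(b) Split according to $|\bar\phi^\top a|\in[jr,(j+1)r)$, $j\ge0$. On the $j$th piece the indicator is at most $\exp\{(|\bar\phi^\top e'|-j)/(4L)\}$. By Cauchy--Schwarz and (a), the piece contributes at most $Cr\ee^{-j/(4L)}$.

(c) The inner product equals $2\E[|\phi^\top u|\one\{I_u\ne I_{u'}\}]$. In the plane of $u$ and $u'$, the event is a double wedge of angle $\alpha=\angle(u,u')$. By (i) and (ii), $f$ lies between two fixed radial functions. In polar coordinates the probability is therefore of order $\alpha$, and the expectation is of order $1-\cos\alpha=\|u-u'\|^2/2$. Adding the bounds for $(u,u')$ and $(u',u)$ gives $\langle\mu(u)-\mu(u'),u-u'\rangle\ge c\|u-u'\|^2$, which implies the last claim.

(d) The component along $u$ has size $\E[|\phi^\top u|\one\{|\phi^\top u|\le s\}]\le Cs^2$. A component orthogonal to $u$ has size $|\int_0^s\int t\{f(y,t)-f(-y,t)\}\,dt\,dy|$. By (iii) this is at most $Ls^2$ for $s\le1/L$, and it is at most $C$ for all $s$.
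\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fluct}]
Put $M=nR/x\ge1$. We repeatedly use that
\begin{equation}\label{eq:cross}
I_a\ne I_{a'}\quad\Longrightarrow\quad|\bar\phi^\top a|\le|\bar\phi^\top(a-a')|.
\end{equation}

\emph{A self-bounding inequality.} For an index set $S$ let $F(S)=\sup_{\|e\|=1}n^{-1}\sum_{i\in S}|\bar\phi_i^\top e|$. Fix $a\in\mathcal A$, $r>0$, $\ell\ge0$ and $y\ge p$. For $e\in\mathcal N$ put
\[
X^e=\big(|\bar\phi^\top e|-|\bar\phi^\top a|/(4r)-\ell\big)_+.
\]
By Lemma~\ref{lem:pop}(b), \eqref{eq:bern} applies with $m=Cr\ee^{-\ell/(4L)}$. So with probability at least $1-\ee^{-y}$, every $P_nX^e$ is at most $\eta:=C(r\ee^{-\ell/(4L)}+y/n)$.

Take any $a'$ with $\|a'-a\|\le r$, and any $S$ on which $I_a\ne I_{a'}$. By \eqref{eq:cross}, $n^{-1}\sum_S|\bar\phi_i^\top a|\le rF(S)$. The net bound gives $F(S)\le2\{F(S)/4+\ell|S|/n+\eta\}$. Hence, for all such $a'$ and $S$,
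\begin{equation}\label{eq:self}
F(S)\le C\big(\ell|S|/n+r\ee^{-\ell/(4L)}+y/n\big).
\end{equation}

\emph{Changed signs.} Replacing $Z$ by $Z'$ alters the empirical term by at most $2F(S)$, where $|S|\le x$ and $I_a\ne I_*$ on $S$. Apply \eqref{eq:self} at $a_*$ with $r=R$, $\ell=\sqrt M$ and $y=2x$. The alteration is at most $C\sqrt M\,x/n=C\sqrt{Rx/n}$.

\emph{Chaining.} Let $J=\lceil\log_2M\rceil$ and $\mathcal A_0=\{a_*\}$. For $1\le j\le J$ let $\mathcal A_j$ be an $R2^{-j}$-net of $\{a\in\mathcal A:\|a-a_*\|\le R\}$ of size at most $(3\cdot2^j)^{p+1}$. Consider the variables $Z(I_a-I_{a'})\bar\phi^\top e$ with $a\in\mathcal A_j$, $a'\in\mathcal A_{j-1}$, $\|a-a'\|\le3R2^{-j}$ and $e\in\mathcal N$. There are at most $\ee^{Cxj}$ of them. By \eqref{eq:cross} and Lemma~\ref{lem:pop}(b), each satisfies \eqref{eq:bern} with $m=CR2^{-j}$. Take $y$ to be a large multiple of $xj$. The deviation at every point of $\mathcal A_J$ is then at most
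\[
C\sum_{j=1}^J\Big(\sqrt{R2^{-j}xj/n}+xj/n\Big)\le C\big(\sqrt{Rx/n}+J^2x/n\big).
\]

Every $a$ lies within $x/n$ of a point of $\mathcal A_J$. Apply \eqref{eq:self} at each point of $\mathcal A_J$ with $r=x/n$, $\ell=0$ and $y$ a large multiple of $x(J+1)$. The empirical remainder is at most $C(J+1)x/n$. The expected remainder is at most $Cx/n$ by Lemma~\ref{lem:pop}(b). Finally $(J+1)^2\le C\sqrt M$, and the failure probabilities sum to at most $\ee^{-x}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:event}]
(a) Apply Lemma~\ref{lem:fluct} with $x_j=(\nu+3)2^jq$ and $R_j=(\nu+3)4^jr_n$ for $j\ge0$. Then $R_j\ge x_j/n$ and $\sqrt{R_jx_j/n}\le C\omega(4^jr_n)$. Over all $j$ and the three choices of $Z$, the failure probability is at most $4\ee^{-(\nu+3)q}$. Weak inequalities follow by a limit in the threshold.

A slab indicator is a difference of two indicators $I_a$, and $|I_u-I_*|=(1-2I_*)(I_u-I_*)$. So the first coordinate in (a) gives, for $R\ge\max\{\delta(u),r_n\}$ and intervals $J\subseteq[-s,s]$,
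\begin{equation}\label{eq:counts}
|(P_n-\Prob)(\phi^\top u\in J)|\le C\omega(R+s),\qquad |(P_n-\Prob)(I_u\ne I_*)|\le C\omega(R).
\end{equation}

(b) For constant $R$ and $s$, the errors in \eqref{eq:counts} tend to zero with $\eps$. Thus, for a large constant $M$, more than half of the $|\xi_i|=|\phi_i^\top u|$ are at most $M$. The median lies in $[-M,M]$, and the median absolute deviation is at most $2M$. If that deviation were at most $s_0\le M$, one of two subintervals of $[-2M,2M]$ of length $2s_0$ would contain a quarter of the $\phi_i^\top u$. For a small constant $s_0$ this contradicts \eqref{eq:counts} and Lemma~\ref{lem:pop}(a).

(c) First, every $\theta$-step satisfies
\begin{equation}\label{eq:kkt}
\big\|P_n[Y'\phi]-P_n[\tanh(\phi^\top\hat\theta/2)\phi]\big\|\le1/n.
\end{equation}
The vector is $-2\nabla\mathcal L_n$, so it vanishes at an interior minimizer. At a boundary minimizer $\hat\theta=nu$ it is a nonnegative multiple of $u$. Its inner product with $u$ is at most $\sup_{y\ge0}y\{1-\tanh(ny/2)\}\le1/n$.

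Assumption~\ref{ass:flips} gives $\E[Yv]\ge c$. By \eqref{eq:bern}, the empirical mean before the adversary acts is within $C\sqrt\eps$ of $\E[Yv]$. The adversary changes it by at most $2\sqrt\eps+2P_n(|v|-\eps^{-1/2})_+$, which is at most $C\sqrt\eps$ by \eqref{eq:bern}. So $P_n[Yv]\ge c$, and \eqref{eq:kkt} shows that $\theta^{(0)}\ne0$. Applying \eqref{eq:bern} on $\mathcal N$ gives $\sup_{\|e\|=1}P_n|\phi^\top e|\le C$. Since $\tanh(\phi^\top\theta^{(0)}/2)\,\phi^\top u_0\ge0$,
\[
c\le P_n\big[\tanh(\phi^\top\theta^{(0)}/2)\,\phi^\top(\vartheta+u_0)\big]+1/n\le C\|\vartheta+u_0\|+1/n.
\]

(d) We have $\Prob(\widetilde Y\ne\sign v)=\E\sigma(-\kappa|v|)\le C/\kappa$. Apply \eqref{eq:bern}.

In (c) and (d) take $y$ to be a large multiple of $q$. The total failure probability is then at most $\ee^{-\nu q}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pass}]
The corrected labels are
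\begin{equation}\label{eq:labels}
Y'=\psi_h(\phi^\top u)+Y\one\{|\phi^\top u|\le h\}.
\end{equation}

\emph{Locating the refit.} Put $b=h+\omega(R)$. Then $1/n\le b\le2R$, and $b$ is small when $h_0$ and $\eps$ are. Since $\omega(R+s)\le\omega(R)+s$, \eqref{eq:counts} gives $P_n(|\phi^\top u|\le s)\le C(s+b)$ for all $s\ge0$. It also gives $P_n(I_u\ne I_*)\le CR$. Hence $P_n(Y'\ne\sign v)\le CR$.

At the feasible point $u/b$, each term of the loss is at most $6\exp(-|\phi^\top u|/b)$. Therefore
\[
\mathcal L_n(\theta^+;w)\le6\int_0^\infty\ee^{-y}P_n(|\phi^\top u|\le by)\,dy\le Cb<\log2,
\]
so $\theta^+\ne0$. Let $\tau=1/\|\theta^+\|$. A comparison with $Y'\phi^\top u^+\le\tau$ has loss at least $\log(1+\ee^{-1})$, so
\begin{equation}\label{eq:few}
P_n(Y'\phi^\top u^+\le\tau)\le Cb.
\end{equation}

It follows that $P_n(I_{u^+}\ne I_*)\le CR$. By \eqref{eq:counts} and Lemma~\ref{lem:pop}(c),
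\[
c\,\delta(u^+)\le CR+CR^{1/4}\{R+\delta(u^+)\}^{3/4},
\]
which gives $\delta(u^+)\le CR$. Next let $\tau'=\min\{\tau,1\}$. From \eqref{eq:few}, \eqref{eq:counts} and Assumption~\ref{ass:design}(ii) we get $c\tau'\le Cb+C\omega(CR+\tau')$. As before, this implies $\tau'\le CR$. Substituting back yields $\tau'\le Cb<1$, so $\tau\le Cb$.

\emph{The pass as a mirror step.} Put $\Xi=(P_n-\E)[\sign(v)\phi]$ and $G=\E[Y\one\{|\phi^\top u|\le h\}\phi]$. We have
\[
\psi_s(\phi^\top u')-\sign v=(\one\{\phi^\top u'>s\}-I_*)+(\one\{\phi^\top u'\ge-s\}-I_*).
\]
For $u'\in\{u,u^+\}$ and $s\ge0$, Lemmas~\ref{lem:event}(a) and~\ref{lem:pop}(d) therefore give
\[
P_n[\psi_s(\phi^\top u')\phi]=\Xi+\mu(u')+O\{s^2+\omega(CR+s)\}.
\]
Lemma~\ref{lem:event}(a) with $Z=Y$ shows that the slab term of \eqref{eq:labels} contributes $G+O\{\omega(R)\}$. Using \eqref{eq:labels}, \eqref{eq:mix} and $\tau\le CR$, we obtain
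\begin{align*}
P_n[Y'\phi]&=\Xi+\mu(u)+G+O\{h^2+\omega(R)\},\\
P_n[\tanh(\phi^\top\theta^+/2)\phi]&=\Xi+\mu(u^+)+O\{\tau^2+\omega(R)\}.
\end{align*}
The global fluctuation $\Xi$ cancels in \eqref{eq:kkt}. Since $\tau^2\le C\{h^2+\omega(R)\}$,
\begin{equation}\label{eq:mirror}
\Delta:=\mu(u^+)-\mu(u)=G+O\{h^2+\omega(R)\}.
\end{equation}

\emph{The drift.} On the slab, $|v|\le R(1+|\phi^\top e'|)$ for a unit $e'$ parallel to $\vartheta-u$. By \eqref{eq:g}, $|\E[Y\mid\phi]|\le g(R)(1+|\phi^\top e'|)$ there. Lemma~\ref{lem:pop}(a) gives
\[
\|G\|\le Chg(R),\qquad|\langle G,u\rangle|\le Ch^2g(R).
\]
Since $h\le R\le Cg(R)$, \eqref{eq:mirror} and Lemma~\ref{lem:pop}(c) prove \eqref{eq:step}.

Write $\vartheta=\langle u,\vartheta\rangle u+s_ue$ with a unit $e\perp u$. Consider the part of the slab where $\langle u,\vartheta\rangle\phi^\top u\ge0$ and $\phi^\top e\in[1/(2L),1/L]$. It has probability at least $ch$, and $v\ge s_u/(2L)$ on it. Assumption~\ref{ass:flips} thus gives $\langle G,\vartheta\rangle\ge c\,h\,s_ug(s_u)$. Finally,
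\begin{align*}
D(u^+)-D(u)&=-\langle\Delta,\vartheta-u\rangle+\langle\mu(u)-\mu(u^+),u\rangle\\
&\le-\langle G,\vartheta\rangle+|\langle G,u\rangle|+CR\{h^2+\omega(R)\}+C\|u^+-u\|^2.
\end{align*}
Insert the bounds above, together with $R\le Cg(R)$ and $\omega(R)\le R$, to get \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:info}]
\emph{A packing.} Fix a unit $\vartheta_0$ and $r\le1$. Take a maximal $r/20$-separated subset of the ball of radius $r/2$ in $\vartheta_0^\perp$, and lift it to the hemisphere around $\vartheta_0$. This gives at least $10^{p-1}\ge\ee^p$ directions $\vartheta_l$, within $r$ of $\vartheta_0$ and pairwise at least $r/20$ apart. Put $v^l=\phi^\top\vartheta_l$ and $v^0=\phi^\top\vartheta_0$, and give $l$ the uniform prior. Suppose the laws $P_l$ of one observation satisfy $\mathrm{KL}(P_l\|Q)\le p/(10n)$ for some $Q$. By Fano's inequality, every estimate of $l$ from at most $n$ observations is then wrong with probability at least $1-\frac1{10}-\frac{\log2}{\log10}>\frac12$.

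\emph{(a), direction.} Let $Q$ have the given design and regression function $(1-\bar\rho)g(v^0)$. Where $|v^l-v^0|<\bar\rho|v^0|$, \eqref{eq:g} gives $g(v^l)/g(v^0)\in[1-\bar\rho,1+\bar\rho]$. On that set define $\rho_l$ by
\[
1-2\rho_l=(1-\bar\rho)g(v^0)/g(v^l)\in[1-2\bar\rho,1],
\]
so that $P_l$ and $Q$ agree there. Elsewhere put $\rho_l=\bar\rho/2$. On this second set, $|v^0|$ and $|v^l|$ are at most $Cr|\phi^\top e_l|$ for a unit $e_l$. The regression functions differ there by at most $Cg(r)(1+|\phi^\top e_l|)$. Bounding KL by $\chi^2$ and using Lemma~\ref{lem:pop}(b) gives $\mathrm{KL}(P_l\|Q)\le Crg(r)^2$. For $r=cr_n$ with $c$ small this is at most $p/(10n)$, and the first claim follows.

\emph{(a), weights.} Now let the flip probability be $\bar\rho$ everywhere, and let $Q$ be the law under $\vartheta_0$. By \eqref{eq:mix}, \eqref{eq:cross} and Lemma~\ref{lem:pop}(b), $\mathrm{KL}(P_l\|Q)\le C\,\E|g(v^l)-g(v^0)|\le Cr$. Take $r=cp/n$ with $c$ small.

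Let $F$ be any $\pm1$-valued function of $\phi_i$ and the other $n-1$ observations. The classifiers $\sign v^l$ are $cr$-separated in probability, by Lemma~\ref{lem:pop}(c). Estimating $l$ by the classifier nearest to $F$ shows that $\Prob(F\ne\sign v_i)\ge cr$. Given $l$, $\phi_i$ and the other observations, $\sign v_i$ is the likelier value of $\widetilde Y_i$. Hence
\[
\Prob(F\ne\widetilde Y_i)\ge\max\big\{\tfrac12\Prob(F\ne\sign v_i),\ \E\sigma(-\kappa|v|)\big\}\ge c(p/n+1/\kappa).
\]
Each value of $Y_i$ has probability at least $\bar\rho$ under either value of $\widetilde Y_i$. So the Bayes error after observing $Y_i$ is at least $2\bar\rho$ times the Bayes error before. Given $Y_i$, estimating $\widetilde Y_i$ is the same as estimating $w_i^*$. Every weight estimator therefore makes at least $c'm$ errors in expectation, where $m=p+n/\kappa$ and $c'>0$ is a constant.

It remains to pass to probability. Let $N$ be the number of errors of $\hat w$, and let $N_0$ be that of $w_i^0=\one\{Y_i=\sign v_i^0\}$. Given $l$, $N_0$ is binomial with mean at most $Cm$, so $\E N_0^2\le Cm^2$. For a large constant $M$, replace $\hat w$ by $w^0$ whenever they differ in more than $Mm$ places. The new estimator makes at most $N_0+Mm$ errors. It equals $\hat w$ when $N\le c'm/4$ and $N_0\le Mm/2$. Hence
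\[
c'm\le c'm/4+2Mm\,\Prob(N>c'm/4)+6\,\E N_0^2/(Mm).
\]
For large $M$ this gives $\Prob(N>c'm/4)\ge c'/(4M)$.

\emph{(b) and (c).} Given $\theta^*$ and the data, the $w_i^*$ are independent. Let $\pi_i$ be the smaller of the two posterior probabilities for $w_i^*$. With $s=\sigma(-\kappa|v|)$, summing over the two values of $Y$ gives
\[
\E[\pi\mid\phi]=\bar\rho s+\min\{(1-\bar\rho)s,\ \bar\rho(1-s)\}=\min\{s,\bar\rho\}.
\]
The number of errors of any estimator stochastically dominates a $\mathrm{Bin}(n,\E\pi)$ variable. Its number of errors on $\mathcal D_n$ dominates $\mathrm{Bin}(n,\E[\pi\one\{\kappa|v|\ge t_n\}])$.

The density of $v$ at $y$ is $f_0+O(|y|)$. For fixed $T\ge0$, and with $\kappa/\log n\to\infty$ in the second line, a change of variables gives
\begin{align}
\kappa\,\E\big[\bar\rho\one\{\kappa|v|\le T\}+s\one\{\kappa|v|>T\}\big]&=2f_0\{\bar\rho T+\log(1+\ee^{-T})\}+o(1),\label{eq:const}\\
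n\,\E\big[s\one\{\kappa|v|\ge t_n\}\big]&=\frac{2f_0n}{\kappa}\ee^{-t_n}\{1+o(1)\}\to\ee^{-x}.\label{eq:poisson}
\end{align}
At $T=\log\{(1-\bar\rho)/\bar\rho\}$ the left side of \eqref{eq:const} is $\kappa\E\pi$, and the expression in braces is $H(\bar\rho)$. Since $n/\kappa\to\infty$, Chebyshev's inequality proves (b). Since $t_n\to\infty$, eventually $\min\{s,\bar\rho\}=s$ on $\mathcal D_n$, and \eqref{eq:poisson} proves (c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:joint}]
Work on $E_n$ and let $u_k$ be the direction of $\theta^{(k)}$. When $j$ passes remain, the current direction is $u_{K-j}$ and the next cut is $j^2\eps$. By Lemma~\ref{lem:event}(b), the next pass is that of Lemma~\ref{lem:pass} with $h\asymp j^2\eps$. Since $K^2\eps\asymp\log^{-2}(1/\eps)$, we have $h\le h_0$.

\emph{Staying away from $-\vartheta$.} For all $u$, $D(u)+D(-u)=2\E|v|=:D_{\max}$. By Lemmas~\ref{lem:pop}(c) and~\ref{lem:event}(c), $\bar D:=\max\{D(u_0),D_{\max}/2\}\le D_{\max}-c$. If $D(u)\le\bar D$, then $\|u+\vartheta\|\ge c$, and so
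\begin{equation}\label{eq:sine}
s_u=\tfrac12\|u-\vartheta\|\,\|u+\vartheta\|\ge c\sqrt{D(u)}.
\end{equation}

\emph{A barrier.} For constants $A_1,A_2\ge1$ put
\[
\beta_j=A_1j^2\eps+\sqrt{D_{\max}}\,(j/K)^3,\qquad Q_j=j^2\eps\,\beta_jg(\beta_j),\qquad j_0=\lfloor A_2/g(r_n)\rfloor.
\]
Note that $Q_j\le\beta_j^2$, and that $j_0<K$ for small $\eps$. We show by downward induction that
\begin{equation}\label{eq:barrier}
D(u_{K-j})\le\min\{\beta_j^2,\bar D\}\qquad(j_0\le j\le K).
\end{equation}
This holds at $j=K$. Assume it at some $j>j_0$ and write $u=u_{K-j}$. During the induction, $c$ and $C$ do not depend on $A_1$ or $A_2$.

We have $jg(r_n)\ge A_2$, that is, $j^2\eps\ge A_2^2r_n$. Hence $\beta_j\ge r_n$ and $R\le C\beta_j$. By \eqref{eq:g}, $g(R)\le Cg(\beta_j)$ and $\omega(R)\le Cg(\beta_j)r_n^{1/4}\beta_j^{3/4}$. The error term of \eqref{eq:descent}, divided by $Q_j$, is therefore at most
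\[
C\Big\{\frac{j^2\eps}{\beta_j}+\frac{r_n^{1/4}\beta_j^{3/4}}{j^2\eps}\Big\}
\le C\Big\{\frac1{A_1}+\frac{A_1^{3/4}}{A_2^{1/2}}+\frac{r_n^{1/4}}{K^2\eps}\Big\}.
\]
Also $\beta_j-\beta_{j-1}\le3\beta_j/j$, so
\[
\frac{\beta_j^2-\beta_{j-1}^2}{Q_j}\le\frac{6\beta_j}{j^3\eps\,g(r_n)}\le\frac{6A_1}{A_2}+\frac{C}{K^3\eps^{4/3}}.
\]
The last term of each display tends to zero with $\eps$, uniformly in $\kappa$. Let $\eta\le\frac1{12}$ be a small constant. Choose $A_1$ large, then $A_2$ large, then $\eps$ small, so that both displays are at most $\eta$ and $\beta_K^2\le\frac32D_{\max}$.

Suppose $D(u)\ge\beta_j^2/4$. By \eqref{eq:sine} the drift in \eqref{eq:descent} is at least $cQ_j$. With $\eta\le c/2$ we get $D(u^+)\le D(u)-\eta Q_j\le\min\{\beta_{j-1}^2,\bar D\}$. Suppose instead that $D(u)<\beta_j^2/4$. Then $D(u^+)\le\beta_j^2/3\le\min\{\beta_{j-1}^2,D_{\max}/2\}$. This proves \eqref{eq:barrier}.

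\emph{The last $j_0$ passes.} The constants $A_1,A_2$ are now fixed. Since $j_0^2\eps\le A_2^2r_n$,
\[
\beta_{j_0}\le Cr_n+C\{r_n/(K^2\eps)\}^{3/2}\le Cr_n.
\]
In the remaining passes $h\le Cr_n$, $g(R)\le g(r_n)R/r_n$ and $\omega(R)\le g(r_n)R$. By \eqref{eq:step}, each pass multiplies $\delta(u)+r_n$ by at most $1+Cg(r_n)$. There are at most $A_2/g(r_n)$ such passes, so the total factor is at most $\exp(CA_2)$. We conclude that
\[
\delta(u_{K-j})\le C(\beta_j+r_n)\qquad(0\le j\le K).
\]
The direction bound follows from $\beta_j\le C(j/K)^2$ and $\angle(u,\vartheta)\le\frac\pi2\delta(u)$.

\emph{Weights.} If $w_i^{(k)}\ne w_i^*$, then the adversary changed label $i$, or $\widetilde Y_i\ne\sign v_i$, or $Y_i'\ne\sign v_i$. Lemmas~\ref{lem:event}(d) and~\ref{lem:pass} give
\[
\err(w^{(k)})\le C(\eps+1/\kappa+\beta_{K-k+1}+r_n).
\]
Now use $\beta_{j+1}\le8\beta_j+\beta_1$, $\beta_1\le C\eps$ and $r_n\le C(\eps+1/\kappa)$.
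\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Condition on one half of the sample. Let $\hat u$ be its direction and put $\delta=\delta(\hat u)$. Theorem~\ref{thm:joint} holds for every $\nu$, so $\delta=O_P(r_n)$. Since $\kappa r_n\asymp\kappa p/n+(\kappa p/n)^{1/3}$, we have $\kappa\delta=o_P(1)$. On the other half we compare $\hat w_i$ with $w_i^\circ=\one\{Y_iv_i\ge-T/\kappa\}$. The two halves are treated alike.

(a) By \eqref{eq:cross} and Lemma~\ref{lem:pop}(b), $\hat w_i\ne w_i^\circ$ has conditional probability at most $C\delta$. By Markov's inequality the two rules differ in $o_P(n/\kappa)$ places. If $|d_i^*|\le T$, then $w_i^\circ=1$, which is wrong with probability $\rho(\phi_i)\le\bar\rho$. If $|d_i^*|>T$, then $w_i^\circ$ is wrong exactly when $\widetilde Y_i\ne\sign v_i$. The number of errors of $w^\circ$ is thus binomial, with mean at most $n/\kappa$ times \eqref{eq:const}. Chebyshev's inequality completes the proof.

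(b) For large $n$ we have $t_n>2T$. By \eqref{eq:poisson}, the probability that $w^\circ$ is correct on all of $\mathcal D_n$ tends to $\exp(-\ee^{-x})$. Write $\hat u-\vartheta=\delta e$ with $\|e\|=1$. A disagreement $\hat w_i\ne w_i^\circ$ on $\mathcal D_n$ forces
\[
t_n/\kappa\le|v_i|\le2\delta|\phi_i^\top e|.
\]
By Lemma~\ref{lem:pop}(b), this has conditional probability at most $C\delta\exp\{-t_n/(8L\kappa\delta)\}$. When $\kappa\delta\le1/(8L)$, the conditional expected number of such disagreements is at most $Cn\delta\ee^{-t_n}\le C\ee^{-x}\kappa\delta=o_P(1)$. So $\hat w=w^\circ$ on $\mathcal D_n$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:orig}]
We follow the loss comparison of \citet[Lemmas 5 and 6]{luo}, with a competitor of smaller norm and relative deviation bounds. Constants here depend on $B,\bar f,b_0,c_*$.

The sets $\{\sign\phi^\top u\ne\sign v\}$ and $\{|v|\le y\}$ form a class of VC dimension $O(p)$. By the relative VC inequalities \citep[Theorem 5.1]{bbl}, with probability at least $1-\zeta/2$ every set $A$ of the class has $P_nA\le2\Prob A+C\eta_n$ and $\Prob A\le2P_nA+C\eta_n$. By Bernstein's inequality, $P_n(\widetilde Y\ne\sign v)\le C\eta_n$ with probability at least $1-\zeta/2$. Almost surely $0<\hat s(u)\le3B$ for all unit $u$. Positivity holds because no affine hyperplane contains $p+1$ of the points $Y_i\phi_i$.

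Put $b=C_1(\delta_{k-1}+\eta_n)$ with $C_1$ large. Then $P_n(|v|\le y)\le Cy$ for $y\ge b$. If $|v_i|>b$, the current fit has the sign of $v_i$ and $|z_i|\ge|v_i|/(6B)$, so $t_i\ge|v_i|/(13B)$. The new weight is $1$ if $Y_i=\sign v_i$. Otherwise \eqref{eq:update} shows that it is at most
\[
\lambda/t_i\le\alpha_i:=13B\lambda/|v_i|\le\tfrac14.
\]
In both cases the likelihood term is $(1-\alpha_i')\sigma(y_i)+\alpha_i'\sigma(-y_i)$, where $y_i=\sign(v_i)\phi_i^\top\theta$ and $0\le\alpha_i'\le\alpha_i$. Summing over dyadic ranges of $|v_i|$ gives $n^{-1}\sum_{|v_i|>b}\alpha_i\le C\lambda\log(1/\lambda)$. If $|v_i|>b$ and $\widetilde Y_i=\sign v_i$, then $|w_i^{(k)}-w_i^*|\le\alpha_i$. Hence $\err(w^{(k)})\le Cb$.

The point $\vartheta/b$ is feasible because $b\ge1/\kappa$. Its loss is at most $2$ where $|v_i|\le b$, and at most $2\alpha_i+\exp(-|v_i|/b)$ elsewhere. The mean loss of the refit is therefore at most $Cb$. In particular $\theta^{(k)}\ne0$ when $b$ is small. A comparison with $|v_i|>b$ that the refit orders wrongly has loss at least $\log2$. So $P_n(\sign\phi^\top\theta^{(k)}\ne\sign v)\le Cb$, and $c_*\delta_k\le Cb$. Induction on $k$ finishes the proof.
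\end{proof}

\end{document}
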